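# Exact Penalty Functions: the Least Penalty Parameter under Random Perturbation of Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study penalty functions, defined by an arbitrary norm, for problems with affine equality and convex inequality constraints on a compact convex set $X$. The objective may be convex with oscillation at most $\Delta$, or nonconvex with Lipschitz constant at most $\Delta/\operatorname{diam}X$. The right-hand sides are perturbed at random inside a symmetric convex body, by a law chosen without knowledge of the problem. We ask for the least penalty parameter such that, for the best law and every problem, the perturbed problem is feasible with an inexact penalty with probability at most $\delta\le 1/2$. We determine this parameter up to a universal factor, for every norm and every body, without any constraint qualification. For the $\ell_p$ norms with $1\le p\le 2$, and a perturbation of at most $\varepsilon$ in each constraint, its order is $\Delta/(\varepsilon\delta)$, whatever the numbers of variables and constraints. The proof rests on a dimension-free inequality that transfers anti-concentration from hyperplanes to boundaries of arbitrary convex sets.

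**Mathematics Subject Classification:** 90C30, 90C31, 60E15, 52A40

**Keywords:** Exact penalty function, penalty parameter, random perturbation, anti-concentration.

## 1 Introduction

An exact penalty method needs a sufficiently large penalty parameter, and the known thresholds depend on the solution that is being sought. We ask which parameter can be fixed in advance. Consider the problem

$$
\begin{aligned}
&\text{minimize} && f(x)\\
&\text{subject to} && h(x)=u,\quad g(x)\le v,\quad x\in X.
\end{aligned}\tag{1}
$$

Here $X\subset\mathbb R^n$ is nonempty, compact and convex, $f$ is continuous on $X$, $h:\mathbb R^n\to\mathbb R^{m_1}$ is affine, and $g:\mathbb R^n\to\mathbb R^{m_2}$ has convex components. We put $m=m_1+m_2\ge1$ and regard $b=(u,v)\in\mathbb R^m$ as a perturbation of the nominal right-hand side $0$.

To any norm on $\mathbb R^m$ corresponds the penalty function of Han and Mangasarian [10],

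$$
P_b(x,\rho)=f(x)+\rho\,\|h(x)-u,\ (g(x)-v)^+\|,\qquad x\in X. \tag{2}
$$

We call it *exact* if its global minimizers on $X$ are the solutions of (1). The scale of the objective is fixed by a number $\Delta>0$ such that

$$
f(x+s(y-x))\le f(x)+s\Delta\qquad\text{for all }x,y\in X,\ s\in[0,1]. \tag{3}
$$

This holds if $f$ is convex and its oscillation $\max_Xf-\min_Xf$ is at most $\Delta$. It also holds, without convexity, if the Lipschitz constant of $f$ times $\operatorname{diam}X$ is at most $\Delta$.

The size of the parameter is tied to the Lagrange multipliers. Under second-order sufficient conditions, Han and Mangasarian [10] obtained local exactness once $\rho$ exceeds the dual norm of a multiplier. For smooth problems, Janesch [11] proved conversely that local exactness produces a multiplier whose dual norm, times a constant depending on the norm, is a lower bound to $\rho$. Multipliers can be arbitrarily large under (3), so no single parameter serves all problems.

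Perturbing the right-hand side is a classical remedy. Clarke [6] proved calmness for almost every perturbation of inequality constraints, and Burke [4] established the equivalence of calmness and exact penalization. Bolte, Hochart and Pauwels [3] obtained constraint qualifications for perturbed semi-algebraic problems. These results do not estimate the parameter. Quantitative work has mostly used Gaussian noise; see [8] for condition numbers and [9] for exact regularization of linear programs. The tool in [8] is Ball's theorem [1] that convex sets in $\mathbb R^m$ have Gaussian perimeter at most $4m^{1/4}$. For the Euclidean norm and noise of variance $\varepsilon^2$, it leads to a parameter of order $m^{1/4}\Delta/(\varepsilon\delta)$ at failure probability $\delta$. Nazarov [14] showed that the order $m^{1/4}$ is sharp, and his bound for polyhedra grows with the number of facets [5]. Livshyts [12] estimated the maximal perimeter for other measures.

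In this paper we optimize over all laws of the perturbation, for an arbitrary norm. In Section 2, Theorem 2.1 reduces exactness to a lower bound on a feasibility margin, by a standard argument. Theorem 2.4 is the new tool. From a bounded random vector that avoids each central slab of a given family with probability at least $1/2$, it constructs one that avoids the boundary of every convex set with those normals. Its constant depends neither on the dimension nor on the number of facets.

Section 3 contains the principal result, Theorem 3.3. For perturbations confined to a symmetric convex body and $\delta\le1/2$, the least parameter lies between $\kappa\Delta/(8\delta)$ and a universal multiple of $\kappa\Delta/\delta$. Here failure means that the perturbed problem is feasible and (2) is not exact, and $\kappa$ is defined by one-dimensional projections only. Propositions 3.1 and 3.2 evaluate $\kappa$, up to a universal factor, when the body is a box. Two examples show that the result fails in general for perturbations with independent components, and for nonconvex constraints.

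## 2 Feasibility margins and random perturbations

We first fix the notation. A norm is *monotonic* if $|z_i|\le|z_i'|$ for all $i$ implies $\|z\|\le\|z'\|$. Let $\Lambda=\mathbb R^{m_1}\times\mathbb R_+^{m_2}$ be the cone of multipliers, and put

$$
\|\theta\|'=\max\{\theta^Tz \mid z\in\Lambda,\ \|z\|\le1\}\quad(\theta\in\Lambda),\qquad S=\{\theta\in\Lambda\mid\|\theta\|'=1\}.
$$

The set $S$ is compact and meets every ray of $\Lambda$. If the norm is monotonic or $m_2=0$, then $\|\theta\|'$ is the usual dual norm.

With $G=(h,g)$, the *margin* of $b$ is

$$
d(b)=\inf_{\theta\in S}\Big(\theta^Tb-\min_{x\in X}\theta^TG(x)\Big). \tag{4}
$$

It is a signed version of Renegar's distance to infeasibility [16]. The right-hand sides for which (1) is feasible form the closed convex set $G(X)+(\{0\}\times\mathbb R^{m_2}_+)$. By separation, (1) is feasible if and only if $d(b)\ge0$. Consequently,

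$$
z\in\Lambda,\quad \|z\|\le d(b)\quad\Longrightarrow\quad\text{(1) is feasible for }b-z. \tag{5}
$$

A point $x\in X$ is *stationary* for (2) if the lower directional derivative of $P_b(\cdot,\rho)$ at $x$ along $y-x$ is nonnegative for every $y\in X$. The next result uses the argument of Robinson's error bound [17].

**Theorem 2.1.** *Let $f$ satisfy (3), let $d(b)>0$ and let $\rho\ge\Delta/d(b)$. Then:*

*(i) The function (2) is exact, and each local minimizer of (1) is a local minimizer of (2).*

*(ii) If the norm is monotonic or $m_2=0$, each stationary point of (2) is feasible, and (1) and (2) have the same local minimizers.*

*Proof.* Let $x\in X$ be infeasible. Put $z=(h(x)-u,(g(x)-v)^+)\in\Lambda$, $r=\|z\|$ and $d=d(b)$. The point $x$ is feasible for $b+z$, and by (5) some $y\in X$ is feasible for $b-(d/r)z$. By convexity,

$$
x_s=x+s(y-x)\ \text{ is feasible for }\ b+\Big(1-\frac{s(r+d)}{r}\Big)z,\qquad 0\le s\le1. \tag{6}
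$$

For $s=r/(r+d)$ we obtain a point $x'$ that is feasible for $b$ and satisfies

$$
f(x')\le f(x)+\frac{\Delta r}{r+d}<P_b(x,\rho).
$$

This gives exactness. If $x$ tends to a feasible point, then $r\to0$ and $x'$ tends to the same point, which completes (i).

Under the hypothesis of (ii), relation (6) shows that the norm term of (2) at $x_s$ is at most $r-s(r+d)$ for small $s>0$. Hence $P_b(x_s,\rho)\le P_b(x,\rho)-s\rho r$, and $x$ is not stationary. Thus each local minimizer of (2) is feasible, and is therefore a local minimizer of (1). $\square$

We now look for a random $b$ whose margin is unlikely to be close to zero. The construction uses a random vector $Y$ in $\mathbb R^m$ with

$$
\Pr\big(|\theta^TY|\ge1\big)\ge\tfrac12\qquad\text{for every }\theta\in\Theta, \tag{7}
$$

where $\Theta\subset\mathbb R^m$ is an arbitrary nonempty set. Given $c:\Theta\to\mathbb R\cup\{+\infty\}$, we write

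$$
\ell_\theta(y)=\theta^Ty-c(\theta),\qquad M(y)=\sup_{\theta\in\Theta}\ell_\theta(y).
$$

The perturbation will be a random combination of independent copies of $Y$. The difficulty is that the maximizing $\theta$ depends on these copies, and could be nearly orthogonal to many of them. A counting argument shows that this is exponentially unlikely.

Let $L$ be a finite set. A family $\mathcal A\subset\{-1,1\}^L$ *shatters* $J\subset L$ if every element of $\{-1,1\}^J$ is the restriction of an element of $\mathcal A$. The empty family shatters no set.

**Proposition 2.2** (Pajor [15]). *A family $\mathcal A\subset\{-1,1\}^L$ shatters at least $|\mathcal A|$ subsets of $L$.*

**Proposition 2.3.** *Let $\Theta$ be finite and $c$ real-valued. Fix $z,w\in\mathbb R^m$, numbers $t,\eta>0$, and weights $\beta_l>t+2\eta$ $(l\in L)$ with $\sum_l\beta_l\le1$. Let $Y_l$ be random vectors satisfying (7) and $\sigma_l$ uniform random signs, all independent.*

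*Let $B$ be the event that there are $\tau\in[-1,1]$ and $\theta\in\Theta$ for which the point $y=z+\tau w+\sum_{l\in L}\sigma_l\beta_lY_l$ satisfies*

$$
M(y)\le0,\qquad \ell_\theta(y)\ge-t,\qquad \theta^Tw\ge0,\qquad |\theta^TY_l|\le\eta\quad(l\in L). \tag{8}
$$

*Then $\Pr(B)\le(3/4)^{|L|}$.*

*Proof.* For $J\subset L$, let $A_J$ be the set of pairs $(\tau,\theta)\in[-1,1]\times\Theta$ such that

$$
\ell_\theta(z+\tau w)\ge-t-\eta,\qquad\theta^Tw\ge0,\qquad|\theta^TY_l|\le\eta\quad(l\in L\setminus J).
$$

This set is compact. When it is nonempty, choose $(\tau_J,\theta_J)\in A_J$ with the least first coordinate, breaking ties by a fixed order on $\Theta$. The choice is a measurable function of $(Y_l)_{l\in L\setminus J}$ alone.

Fix all the $Y_l$, and let $\mathcal A$ be the family of sign vectors for which $B$ occurs. Take $\sigma\in\mathcal A$, with $\tau,\theta,y$ as in (8). Since $\sum_l\beta_l\le1$, the pair $(\tau,\theta)$ belongs to every $A_J$. Thus $A_J$ is nonempty and $\tau\ge\tau_J$. Using $\theta_J^Tw\ge0$, we get

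$$
0\ge\ell_{\theta_J}(y)\ge\ell_{\theta_J}(z+\tau_Jw)+\sum_{l\in L}\sigma_l\beta_l\theta_J^TY_l\ge-t-2\eta+\sum_{l\in J}\sigma_l\beta_l\theta_J^TY_l. \tag{9}
$$

Suppose that $\mathcal A$ shatters $J$. As $\theta_J$ does not depend on $\sigma$, we can choose $\sigma\in\mathcal A$ so that each term of the last sum is nonnegative. Then (9) and $\beta_l>t+2\eta$ give

$$
|\theta_J^TY_l|<1\qquad\text{for all }l\in J.
$$

Conditionally on $(Y_l)_{l\in L\setminus J}$, this has probability at most $2^{-|J|}$, by (7). Proposition 2.2 now yields

$$
\Pr(B)=2^{-|L|}\,\mathbb E|\mathcal A|\le2^{-|L|}\sum_{J\subset L}2^{-|J|}=(3/4)^{|L|}.\qquad\square
$$

From now on, $C_0=2\cdot10^5$ and $a_k=\frac1{14}\left(\frac{13}{14}\right)^{k-1}$, so that $\sum_{k\ge1}a_k=1$.

**Theorem 2.4.** *Let $Y$ be a bounded random vector satisfying (7). Let $Y_k$ be copies of $Y$, let $\sigma_k$ be uniform signs, and let $r_k$ be uniform on $[1/2,1]$, all independent. Define*

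$$
\xi=\sum_{k=1}^\infty a_k\sigma_kr_kY_k. \tag{10}
$$

*Then, for every $c:\Theta\to\mathbb R\cup\{+\infty\}$ and every bounded interval $I$,*

$$
\Pr\big(M(\xi)\in I\big)\le C_0|I|.
$$

*Proof.* We may suppose that $c$ is finite somewhere. The set of pairs $(\theta,c(\theta))$ with $c(\theta)<\infty$ has a countable dense subset, so $M$ is an increasing limit of maxima over finite subsets of $\Theta$. By Fatou's lemma, the inequality for open intervals passes to this limit, and it implies the inequality for all intervals. We therefore assume that $\Theta$ is finite and $c$ is real-valued.

Put $\eta_0=1$ and $\eta_k=a_k/5$ for $k\ge1$. Fix an integer $N\ge1$ and $0<t<a_N/10$. Then

$$
a_lr_l\ge a_k/2>t+2\eta_k\qquad\text{for }1\le l\le k\le N. \tag{11}
$$

Call $\theta$ *$k$-flat* if $|\theta^TY_l|\le\eta_k$ for $1\le l\le k$. Every $\theta$ is $0$-flat.

Suppose that $-t<M(\xi)\le0$, and let $\theta$ attain the maximum. Either $\theta$ is $N$-flat, or there is a first $k\le N$ for which it is not $k$-flat.

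For the first alternative, condition on all the $r_l$ and on the terms of (10) with index greater than $N$. Let $z$ be the sum of these terms. By (11), Proposition 2.3 applies with $L=\{1,\dots,N\}$, $\beta_l=a_lr_l$, $w=0$ and $\eta=\eta_N$. So this alternative has probability at most $(3/4)^N$.

The second alternative is covered by the events $E_{k,i,\omega}$, where $1\le i\le k\le N$ and $\omega=\pm1$, defined as follows: $M(\xi)\le0$, and some $(k-1)$-flat $\theta\in\Theta$ satisfies

$$
\ell_\theta(\xi)\ge-t,\qquad\omega\,\theta^TY_i>\eta_k.
$$

Fix $k,i,\omega$. Put $L=\{1,\dots,k-1\}\setminus\{i\}$, $w=\omega a_iY_i$ and $\tau=\omega\sigma_ir_i$. Then

$$
\xi=z+\tau w+\sum_{l\in L}\sigma_la_lr_lY_l,
$$

where $z$ collects the terms with index outside $L\cup\{i\}$. Let $B$ be the event of Proposition 2.3 for these data, with $\beta_l=a_lr_l$ and $\eta=\eta_{k-1}$. It contains $E_{k,i,\omega}$ and does not depend on $(\sigma_i,r_i)$. Conditioning on $z$, $w$ and $(r_l)_{l\in L}$, and using (11), we find

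$$
\Pr(B)\le(3/4)^{|L|}\le(3/4)^{k-2}.
$$

Now fix all variables except $(\sigma_i,r_i)$. Suppose that $E_{k,i,\omega}$ occurs for two values $\tau'<\tau''$ of $\tau$, and let $\theta$ be a witness for $\tau'$. Evaluating $\ell_\theta$ at the point $\xi$ that corresponds to $\tau''$ gives

$$
0\ge-t+(\tau''-\tau')a_i\eta_k.
$$

Hence these values of $\tau$ lie in an interval of length $t/(a_i\eta_k)\le5t/a_k^2$. The density of $\tau$ is at most $1$, so

$$
\Pr(E_{k,i,\omega})\le5t\,a_k^{-2}\,(3/4)^{k-2}.
$$

There are $2k$ pairs $(i,\omega)$ for each $k$, and

$$
\sum_{k\ge1}10k\,a_k^{-2}\Big(\frac34\Big)^{k-2}=\frac{7840}{3}\sum_{k\ge1}k\Big(\frac{147}{169}\Big)^{k-1}=\frac{7840}{3}\Big(\frac{169}{22}\Big)^2<C_0.
$$

Therefore

$$
\Pr\big(-t<M(\xi)\le0\big)\le C_0t+(3/4)^N.
$$

Adding a constant to $c$ gives the same bound for any translate of $(-t,0]$. Divide a half-open interval $I$ into $\lfloor10|I|/a_N\rfloor+1$ equal parts. Then

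$$
\Pr\big(M(\xi)\in I\big)\le C_0|I|+\big(10|I|/a_N+1\big)(3/4)^N.
$$

The last term tends to zero as $N\to\infty$, because $3/4<13/14$. Other intervals are handled by a slight enlargement. $\square$

## 3 Matching bounds to the penalty parameter

In this section the perturbation takes its values in a compact convex set $T=-T\subset\mathbb R^m$ with nonempty interior. We define

$$
\kappa=\inf\Big\{t>0\ \Big|\ \text{some random }Y\in T\text{ has }\Pr\big(|\theta^TY|\ge1/t\big)\ge\tfrac12\text{ for all }\theta\in S\Big\}. \tag{12}
$$

This number depends only on $m_1$, $m_2$, the norm and $T$. It is positive, because $S$ and $T$ are bounded.

The most natural case is a box $T=\prod_{i=1}^m[-\varepsilon_i,\varepsilon_i]$, in which each constraint has its own tolerance. For a box, define $\gamma\in(0,\infty)$ by the convex program

$$
\gamma^{-2}=\max\Big\{\min_{\theta\in S}\theta^TW\theta\ \Big|\ W\succeq0,\ W_{ii}\le\varepsilon_i^2,\ i=1,\dots,m\Big\}. \tag{13}
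$$

The next proposition is akin to the Grothendieck–Maurey factorization theorem for operators into $L^0$ [13]. Its proof iterates the truncation used in a standard proof of Grothendieck's inequality [7].

**Proposition 3.1.** *For every norm and every box $T$, we have $\gamma/\sqrt2\le\kappa\le24\gamma$.*

*Proof.* If $Y$ and $t$ are as in (12), then $W=\mathbb EYY^T$ is feasible in (13), and $\theta^TW\theta\ge1/(2t^2)$ on $S$. This proves the first inequality.

For the second, let $W_0$ solve (13). Given a feasible $W_j$, take a centered Gaussian vector $Z_j$ with covariance $W_j$, independent of the preceding ones. Write $Z_j=U_j+V_j$, where $U_j$ is obtained by clipping the $i$th component to $[-3\varepsilon_i,3\varepsilon_i]$. If $\phi$ is the standard normal density, then

$$
\mathbb E(V_j)_i^2\le2\varepsilon_i^2\int_0^\infty s^2\phi(3+s)\,ds\le\frac{4\phi(3)}{27}\,\varepsilon_i^2<\frac{\varepsilon_i^2}{36^2}.
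$$

So $W_{j+1}=36^2\,\mathbb EV_jV_j^T$ is again feasible. The vector $Y=\frac16\sum_{j\ge0}2^{-j}U_j$ lies in $T$.

Fix $\theta\in S$ and put $q_j=(\theta^TW_j\theta)^{1/2}$. This sequence is bounded, and $q_0\ge1/\gamma$. Hence there is a first $j$ with $q_{j+1}<2q_j$. For this $j$ we have $q_j\ge2^j/\gamma$ and $\mathbb E(\theta^TV_j)^2\le(q_j/18)^2$. For every real $a$,

$$
\begin{aligned}
\Pr\big(|\theta^TU_j+a|<q_j/4\big)&\le\Pr\big(|\theta^TZ_j+a|<q_j/2\big)+\Pr\big(|\theta^TV_j|\ge q_j/4\big)\\
&\le(2\pi)^{-1/2}+(4/18)^2<1/2.
\end{aligned}
$$

Conditioning on the other terms of $Y$, we get $\Pr\big(|\theta^TY|\ge1/(24\gamma)\big)\ge1/2$. $\square$

**Proposition 3.2.** *For a monotonic norm,*

$$
\gamma=\max_{0\ne\theta\in\Lambda}\frac{\|\theta\|'}{R(\theta)},\qquad R(\theta)^2=\sum_{i\le m_1}\varepsilon_i^2\theta_i^2+\Big(\sum_{i>m_1}\varepsilon_i\theta_i\Big)^2.
$$

*For the $\ell_p$ norm with all $\varepsilon_i=\varepsilon$, and $\bar m=m_1+\min\{m_2,1\}$, this gives*

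$$
\gamma=1/\varepsilon\quad(1\le p\le2),\qquad\gamma=\bar m^{\,1/2-1/p}/\varepsilon\quad(2\le p\le\infty).
$$

*Proof.* The matrix of the quadratic form $R^2$ is feasible in (13). Conversely, let $W$ be feasible. The set $S$ is invariant under sign changes of the first $m_1$ coordinates. The average of $\theta^TW\theta$ over these changes is at most $R(\theta)^2$, since $|W_{ij}|\le\varepsilon_i\varepsilon_j$. Thus $1/\gamma=\min_SR$.

For the $\ell_p$ norm, merging the last $m_2$ coordinates of $\theta$ into one preserves $R(\theta)$ and does not decrease $\|\theta\|'$. It remains to compare the dual norm with the Euclidean norm on $\mathbb R^{\bar m}$, which gives the stated values. $\square$

When (1) is feasible, with optimal value $\varphi(b)$, its *critical parameter* is

$$
\rho^*(b)=\inf\{\rho\ge0\mid P_b(x,\rho)\ge\varphi(b)\text{ for all }x\in X\}\in[0,\infty].
$$

The function (2) is then exact for $\rho>\rho^*(b)$ and not exact for $\rho<\rho^*(b)$. When (1) is infeasible we put $\rho^*(b)=0$.

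**Theorem 3.3.** *Let $\|\cdot\|$ be any norm on $\mathbb R^m$, and let $\kappa$ be given by (12). There is a random vector $\xi\in T$, whose law depends only on $m_1$, $m_2$, the norm and $T$, such that the following holds for all $n,X,h,g$ as in (1) and all $\Delta>0$.*

*(i) Let $0<\delta<1$ and $\rho\ge C_0\kappa\Delta/\delta$. With probability at least $1-\delta$, either (1) is infeasible for $b=\xi$, or the conclusions of Theorem 2.1 hold simultaneously for all $f$ satisfying (3).*

*(ii) If $f$ is convex with oscillation at most $\Delta$, then $\mathbb E\rho^*(\xi)\le C_0\kappa\Delta$.*

*No other law improves these bounds by more than a universal factor:*

*(iii) Let $\zeta\in T$ be any random vector, let $0<\delta\le1/2$, and let $0<\rho<\kappa\Delta/(8\delta)$. There is a problem (1), with $X$ a polytope, $g$ affine, and $f$ convex and piecewise linear with oscillation at most $\Delta$, such that*

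$$
\Pr\big(\rho^*(\zeta)>\rho\big)>\delta.
$$

*In particular, the supremum of $\mathbb E\rho^*(\zeta)$ over these problems is at least $\kappa\Delta/8$.*

*Proof.* Since $T$ contains a box, $\kappa$ is finite by Proposition 3.1. The laws on $T$ form a weakly compact set, and the events in (12) are closed, so the infimum is attained by some $Y$. Define $\xi$ from this $Y$ by (10). It lies in $T$, because $T$ is closed, convex and symmetric and $\sum_ka_kr_k\le1$.

The vector $-\kappa Y$ satisfies (7) with $\Theta=S$. By (4), we have $-\kappa\,d(\xi)=M(-\kappa\xi)$ for $c(\theta)=-\kappa\min_X\theta^TG$. Theorem 2.4 gives

$$
\Pr\big(0\le d(\xi)<t\big)\le C_0\kappa t\qquad\text{for all }t>0. \tag{14}
$$

Taking $t=\Delta/\rho$ and applying Theorem 2.1 proves (i).

For (ii), suppose without loss of generality that $\min_Xf=0$. For $s\ge0$, let $d_s$ be the margin (4) with $X$ replaced by the compact convex set $X_s=\{x\in X\mid f(x)\le s\}$. Inequality (14) holds for each $d_s$. The function $(s,b)\mapsto d_s(b)$ is upper semicontinuous. The function $\rho^*$ is Borel, since $\varphi$ is lower semicontinuous and $\min_XP_b(\cdot,\rho)$ is continuous in $b$.

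Let (1) be feasible for $b$, and let $s\ge\varphi=\varphi(b)$. Then $d=d_s(b)\ge0$. We claim that

$$
\rho\,d\le s-\varphi\qquad\text{whenever }0\le\rho<\rho^*(b). \tag{15}
$$

We may assume $d>0$. There is an $x\in X$ with $f(x)+\rho r<\varphi$, where $z$ and $r=\|z\|>0$ are as in the proof of Theorem 2.1. By (5), some $y\in X_s$ is feasible for $b-(d/r)z$. The point $(dx+ry)/(d+r)$ is feasible for $b$, so

$$
(d+r)\varphi\le d\,f(x)+rs<d(\varphi-\rho r)+rs.
$$

This proves (15).

Let $t,\eta>0$. By (15), we have $0\le d_s(b)<t$ whenever $\varphi\le s<\varphi+\min\{t\rho^*(b),\eta\}$. Since $0\le\varphi\le\Delta$, Fubini's theorem and (14) give

$$
\mathbb E\min\{t\rho^*(\xi),\eta\}\le\int_0^{\Delta+\eta}\Pr\big(0\le d_s(\xi)<t\big)\,ds\le C_0\kappa t(\Delta+\eta).
$$

Divide by $t$, let $t\to0$, and then let $\eta\to0$. This proves (ii).

For (iii), choose $w$ with $8\delta/\kappa<w<\Delta/\rho$, and put $k=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$. Then $kw/2>1/\kappa$. By (12), some $\theta\in S$ satisfies

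$$
\Pr\big(|\theta^T\zeta|<kw/2\big)>1/2\ge k\delta.
$$

Hence $\Pr(a\le\theta^T\zeta<a+w)>\delta$ for some $a$. Take $n=m$, let $(h,g)$ be the identity map, let $Q$ be a cube containing $T$ in its interior, and put

$$
X=\{x\in Q\mid\theta^Tx\ge a\},\qquad f(x)=\frac\Delta w\,(a+w-\theta^Tx)^+.
$$

Then $0\le f\le\Delta$ on $X$.

Let $b\in T$ with $a\le\theta^Tb<a+w$. The point $x=b$ is feasible. It is optimal, because $\theta\in\Lambda$ implies $\theta^Tx\le\theta^Tb$ for every feasible $x$. Choose $z\in\Lambda$ with $\|z\|=\theta^Tz=1$. For small $s>0$ we have $b+sz\in X$ and, for every $\rho'\ge0$,

$$
P_b(b+sz,\rho')=f(b)+s(\rho'-\Delta/w).
$$

Thus $\rho^*(b)\ge\Delta/w>\rho$, which proves the probability bound. It also gives $\mathbb E\rho^*(\zeta)\ge\rho\delta$, and the last assertion follows on letting $\rho$ increase to $\kappa\Delta/(8\delta)$. $\square$

**Corollary 3.4.** *Let $T=[-\varepsilon,\varepsilon]^m$.*

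*(i) For the $\ell_p$ norm with $1\le p\le2$, the conclusion of Theorem 3.3(i) holds with $\rho=24C_0\Delta/(\varepsilon\delta)$, for all $n$ and $m$. If $\delta\le1/2$, no law on $T$ achieves it for all problems with $\rho<\Delta/(12\varepsilon\delta)$.*

*(ii) There is a random vector $\xi\in T$ such that, for every closed convex set $K$ with $\emptyset\ne K\ne\mathbb R^m$ and every $t>0$, the Euclidean distance satisfies*

$$
\Pr\big(\operatorname{dist}(\xi,\partial K)\le t\big)\le48C_0\,t/\varepsilon.
$$

*Proof.* Propositions 3.1 and 3.2 give $1/(\sqrt2\varepsilon)\le\kappa\le24/\varepsilon$, so (i) follows from Theorem 3.3.

For (ii), take $m_2=0$ and the Euclidean norm, and let $c$ be the support function of $K$. Then $|M(y)|=\operatorname{dist}(y,\partial K)$. Theorem 2.4, rescaled by $\kappa$ as in (14), gives $\Pr(|M(\xi)|\le t)\le2C_0\kappa t$. $\square$

The components of (10) are dependent, and the first example shows that this cannot be avoided. It adapts Nazarov's random polytopes [14].

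**Example 3.5.** Take $m_2=0$, the Euclidean norm, and any $\zeta\in[-1,1]^m$ with independent components. Let $\alpha=m^{-1/4}$. Let $e_\sigma$, for $\sigma\in\{-1,1\}^m$, be standard exponential variables, independent of each other and of $\zeta$. Put

$$
H(y)=\max_\sigma\big(\alpha\sigma^Ty-\log e_\sigma\big)-m\log2.
$$

For fixed $y$, the maximizer is almost surely unique. A minimum of independent exponential variables is exponential, so $H(y)$ has the law of $\sum_i\log\cosh(\alpha y_i)-\log e_0$, with $e_0$ standard exponential. Each term of the sum lies in $[0,\alpha^2/2]$ when $y\in[-1,1]^m$. Hence

$$
\operatorname{Var}H(\zeta)\le1/16+\pi^2/6<2.
$$

Let $a=\mathbb EH(\zeta)$. By Chebyshev's inequality and Fubini's theorem, we can fix the $e_\sigma$ so that, with probability greater than $1/2$, we have $|H(\zeta)-a|<2$ and the maximizer at $\zeta$ is unique. Take

$$
h(x)=x,\qquad X=\{x\in[-2,2]^m\mid H(x)\le a+2\},\qquad f=\tfrac\Delta4(H-a+2)^+.
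$$

The objective is convex with oscillation at most $\Delta$. On the above event, $\zeta$ is interior to $X$ and $f$ is affine near $\zeta$, with gradient of length $\Delta m^{1/4}/4$. Therefore $\rho^*(\zeta)\ge\Delta m^{1/4}/4$ with probability greater than $1/2$.

The second example shows that convexity of the constraints cannot be omitted.

**Example 3.6.** Let $m_1=m_2=1$, with the Euclidean norm and $T=[-1,1]^2$. On $X=[-2,2]\times[0,1]$, take

$$
f(x)=\Delta x_2,\qquad h(x)=x_1,\qquad g(x)=20\big(\sin^2(kx_1+\psi)-x_2\big).
$$

Let $\zeta=(u,v)\in T$ be any random vector. Averaging over $\psi$ shows that, for some $\psi$, the event $|\sin(2ku+2\psi)|\ge1/2$ has probability at least $2/3$. On this event, $x_2=\sin^2(ku+\psi)-v/20$ lies in $(0,1)$, and $(u,x_2)$ is the solution. Moving along the curve $g=v$ shows that $\rho^*(\zeta)\ge k\Delta/2$, and $k$ is arbitrary.

Theorem 3.3 does not assert that the perturbed problem is feasible. No nonzero perturbation of the equalities can guarantee this, as one sees when $X$ is a single point. What it guarantees is that, with probability at least $1-\delta$, one global minimization of (2) settles the perturbed problem: the minimizer is a solution if the problem is feasible, and an infeasible minimizer proves that it is not. The constant $C_0$ has not been optimized and is too large for numerical use. The dependence on the norm, the tolerances and the failure probability is optimal.
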